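\documentclass[a4paper]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Learning Rates for Symmetric and Anti-Symmetric Pairwise Kernels on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression from labelled pairs that share objects, so that the training set is an arbitrary directed graph. For a class of pairwise kernels that includes Kronecker products of Mat\'ern kernels, we determine the minimax risk and the average-case learning curve of kernel ridge regression, up to constants that do not depend on the graph. Each eigenfunction of the kernel turns out to have its own sample size, namely the number of edges that survive the deletion of a corresponding number of objects. Symmetrizing or anti-symmetrizing the kernel adds together the sample sizes of an eigenfunction and its transpose. Consequently, knowledge of symmetry can improve the rate of learning itself. For Kronecker kernels it can square the error, and on no graph can it do more.
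\end{abstract}

\section{Introduction}

In many prediction problems a label belongs to two objects, and it is known in advance what happens when the two change places. The strength of an interaction between two proteins stays the same, whereas the margin by which one player beats another changes sign. Kernel methods use such knowledge through the symmetric Kronecker kernel \citep{benhur}, its anti-symmetric counterpart \citep{pahikkala10}, and related constructions \citep{waegeman,brunner}. \citet{stock} compare the resulting algorithms.

For independent examples, the error of a kernel method is governed by the eigenvalues of the kernel, through its effective dimension \citep{zhang,caponnetto}. \citet{pahikkala15} took this route to the question of what symmetry is worth, by comparing the spectrum of a pairwise kernel with those of its symmetric and anti-symmetric forms. The benefit of invariance has since been quantified for general groups \citep{elesedy,mei,bietti,tahmasebi}. For smooth kernels in a fixed dimension, the conclusion is that a finite group multiplies the sample size by its order. For pairs, this is a factor of two.

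Labelled pairs, however, are seldom independent. A screen tests a few bait proteins against many preys, and a benchmark compares many systems with a few references. The data then form a graph on the objects. General bounds for such data replace the number of examples by one effective sample size, obtained from a fractional colouring \citep{janson,usunier} or a fractional matching \citep{wang}. This number never exceeds the number of objects, and it depends neither on the kernel nor on the directions of the edges. \citet{graham} obtain minimax rates for the complete graph, in a model with noise attached to the objects. To our knowledge, sharp rates for pairwise kernels on a general graph have not been available, with or without symmetry.

This paper establishes the following results:
\begin{itemize}
\item One formula gives the minimax risk on every graph, for a pairwise kernel and for its symmetric and anti-symmetric forms. The upper and lower bounds differ by a constant, with no logarithmic loss (Theorem~\ref{minimax}).
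\item A similar formula gives the average-case learning curve of kernel ridge regression on every graph. It also shows that the original kernel gains at most a constant factor from the symmetry of the target (Theorem~\ref{ridge}).
\item We characterize the kernels for which symmetry is worth more than a constant factor, and find the largest possible gain (Theorem~\ref{gain}). For Kronecker kernels, symmetry doubles the exponent of the error in the number of baits, and it improves the exponent on graphs with power-law degrees (Corollary~\ref{examples}).
\end{itemize}

\section{Preliminaries}

Let $\cP$ be a compact metric space of objects with a probability measure $\nu$. For functions on $\cP^2$, $\|\cdot\|$ is the norm of $L^2(\cP^2,\nu\otimes\nu)$. We use the model of networked examples of \citet{wang}, with Gaussian noise.

\begin{definition}[Networked sample]
A graph is a set $E$ of ordered pairs $(s,t)$ of distinct elements of $\{1,\ldots,m\}$. We write $n=|E|$, and $E^T$ for the graph with all edges reversed. A sample from $f:\cP^2\to\mathbb{R}$ on $E$ consists of independent objects $v_1,\ldots,v_m\sim\nu$ and labels
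\[
y_e=f(x_e)+\varepsilon_e,\qquad x_e=(v_s,v_t),\qquad e=(s,t)\in E,
\]
where the $\varepsilon_e\sim N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the objects. The risk of an estimator $\hat f$ is $\E\|\hat f-f\|^2$, its squared error on a pair of new objects.
\end{definition}

The graph is fixed before the objects are drawn. If its edges are disjoint, we recover the usual model of $n$ independent pairs.

\begin{definition}[Kernel ridge regression]
For a kernel $K$ on $\cP^2$ with reproducing kernel Hilbert space $\cH(K)$, and $\gamma>0$, let $\hat f_{K,\gamma}$ be the minimizer of
\[
\sum_{e\in E}(y_e-h(x_e))^2+\gamma\|h\|_{\cH(K)}^2 .
\]
\end{definition}

Besides the max-flow min-cut theorem, we need two classical results.

\begin{theorem}[\citealp{hoeffding}]\label{hoeffding}
Let $F$ be a square integrable vector-valued function on $\cP^2$ with mean $F_0$. Define
\[
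F_1(v)=\int F(v,v')\,d\nu(v')-F_0,\qquad F_2(v')=\int F(v,v')\,d\nu(v)-F_0,
\]
and $F_{12}(v,v')=F(v,v')-F_0-F_1(v)-F_2(v')$. Then $F_{12}$ has mean zero in each variable separately, and the four components of $F$ are orthogonal.
\end{theorem}

\begin{theorem}[van Trees inequality; see \citealp{gill}]\label{vantrees}
Let $\vartheta\in\mathbb{R}^D$ have independent coordinates. Suppose that their densities $p_l$ are Gaussian, or continuously differentiable with compact support, and that $J_l=\int (p_l')^2/p_l$ is finite. Let $y=\Phi\vartheta+\varepsilon$, with a fixed matrix $\Phi$ and independent $\varepsilon\sim N(0,\sigma^2I)$. For every estimator $\hat\vartheta(y)$ and every unit vector $z$,
\[
\E\langle z,\hat\vartheta-\vartheta\rangle^2\geq\Big(\sum_lJ_lz_l^2+|\Phi z|^2/\sigma^2\Big)^{-1}.
\]
\end{theorem}

This directional form follows from the Cauchy--Schwarz inequality and the identity $\E[\langle z,\hat\vartheta-\vartheta\rangle\,\partial_z\log p(y,\vartheta)]=1$, where $p$ is the joint density. A Gaussian of variance $\tau$ has $J=1/\tau$. The density $\tau^{-1/2}\cos^2(\pi t/(2\sqrt\tau))$ on $[-\sqrt\tau,\sqrt\tau]$ has $J=\pi^2/\tau$.

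A set of index pairs is a \emph{lower set} if it is closed under decreasing either index. We use the convention $1/0=\infty$.

\section{Pairwise Kernels}

Let $\phi_1,\phi_2,\ldots$ be continuous functions that are orthonormal in $L^2(\cP,\nu)$, and put $\phi_{ij}(v,v')=\phi_i(v)\phi_j(v')$.

\begin{definition}[Regular pairwise kernel]\label{regular}
The kernel
\[
K(x,\overline x)=\sum_{i,j\geq1}\Lambda_{ij}\,\phi_{ij}(x)\,\phi_{ij}(\overline x),\qquad x,\overline x\in\cP^2,
\]
is regular, with constants $\Delta,M\geq1$, if
\begin{enumerate}
\item the eigenvalues $\Lambda_{ij}=\Lambda_{ji}>0$ are summable and non-increasing in each index;
\item $\Lambda_{ij}\leq\Delta\Lambda_{2i,2j}$ for all $i,j$;
\item $\sum_{i\leq a}\phi_i(v)^2\leq Ma$ for all $a\in\mathbb{N}$ and $v\in\cP$.
\end{enumerate}
\end{definition}

Grouping the indices dyadically shows that the series converges uniformly. The space $\cH(K)$ consists of the functions $f=\sum f_{ij}\phi_{ij}$ with $\|f\|_{\cH(K)}^2=\sum f_{ij}^2/\Lambda_{ij}<\infty$.

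The main example is the Kronecker kernel $K^\cP(v,\overline v)K^\cP(v',\overline v')$. Here $\Lambda_{ij}=\lambda_i\lambda_j$, where $(\lambda_i,\phi_i)$ is the eigensystem of the base kernel $K^\cP$. Suppose that $K^\cP$ is a Mat\'ern kernel on $[0,1]^d$ whose Hilbert space is the Sobolev space of order $\beta d/2$, $\beta>1$, and that $\nu$ has a density bounded above and away from zero. Then $\lambda_i\asymp i^{-\beta}$, which gives the first two conditions. For $u$ in the span of $\phi_1,\ldots,\phi_a$, the Gagliardo--Nirenberg inequality gives
\[
\|u\|_\infty^2\leq C\|u\|_{L^2(\nu)}^{2-2/\beta}\|u\|_{\cH(K^\cP)}^{2/\beta}\leq C\lambda_a^{-1/\beta}\|u\|_{L^2(\nu)}^2,
\]
which is the third. Another example is the isotropic Mat\'ern kernel on the product of two $d$-dimensional tori with the uniform measure. Its $\phi_i$ are the real Fourier functions, and $\Lambda_{ij}\asymp(i+j)^{-\beta}$ with $\beta>2$.

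A regular kernel is permutation invariant in the sense of \citet{pahikkala15}, so their projections take the following form.

\begin{definition}[Symmetric and anti-symmetric forms]
We put $K^0=K$ and
\begin{align*}
K^S(v,v',\overline v,\overline v')&=\tfrac12\big(K(v,v',\overline v,\overline v')+K(v',v,\overline v,\overline v')\big),\\
K^A(v,v',\overline v,\overline v')&=\tfrac12\big(K(v,v',\overline v,\overline v')-K(v',v,\overline v,\overline v')\big).
\end{align*}
The symbol $\circ$ stands for any of $0$, $S$ and $A$. Every function is of type $0$, symmetric functions are of type $S$, and anti-symmetric functions are of type $A$.
\end{definition}

The space $\cH(K^\circ)$ consists of the functions of type $\circ$ in $\cH(K)$, with the same norm.

\subsection{Spectral Sample Sizes of a Graph}

A nonzero combination of $\phi_1,\ldots,\phi_i$ can be made to vanish at any $i-1$ objects. All edges leaving these objects then carry no information about its product with a function of the second object, however many such edges there are. This suggests the following count.

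\begin{definition}[Spectral sample sizes]
For $i,j\geq1$, let
\[
n_{ij}=\min_{|I|<i,\ |J|<j}\big|\{(s,t)\in E:\ s\notin I,\ t\notin J\}\big|,
\]
where $I$ and $J$ are sets of vertices. We put
\[
n^0_{ij}=n_{ij},\qquad n^S_{ij}=n^A_{ij}=n_{ij}+n_{ji}.
\]
\end{definition}

These numbers are non-increasing in each index, $n_{11}=n$, and reversing the graph exchanges $n_{ij}$ and $n_{ji}$. For example, the \emph{bait--prey graph} has an edge from each of $a$ baits to each of $b$ other vertices, the preys. Its sample sizes are
\begin{equation}\label{baitprey}
n_{ij}=(a-i+1)_+\,(b-j+1)_+ .
\end{equation}

The definition is designed for lower bounds. By duality it also provides weights for an estimator. They are a capacitated, two-sided variant of the fractional matchings used by \citet{wang}.

\begin{lemma}\label{flow}
If $n_{ij}>0$, there are weights $w_e\geq0$ on $E$ with sum one such that
\[
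w_e\leq\frac1{n_{ij}},\qquad w^+_s:=\sum_tw_{(s,t)}\leq\frac1i,\qquad w^-_t:=\sum_sw_{(s,t)}\leq\frac1j .
\]
\end{lemma}
\begin{proof}
Take two copies of the vertex set. Join a source to each first copy with capacity $1/i$, and each second copy to a sink with capacity $1/j$. For $(s,t)\in E$, join the first copy of $s$ to the second copy of $t$ with capacity $1/n_{ij}$. Consider a cut that contains the source arcs of $I$ and the sink arcs of $J$. If $|I|\geq i$ or $|J|\geq j$, its capacity is at least one. Otherwise it must contain at least $n_{ij}$ middle arcs, and again its capacity is at least one. Hence there is a flow of value one.
\end{proof}

\section{Error Bounds}

From now on $K$ is regular. In Theorems~\ref{minimax} and~\ref{ridge}, the positive constants $c$ and $C$ depend only on $\Delta$ and $M$.

\subsection{Minimax Risk}

Let
\[
R^\circ=\inf_{\hat f}\ \sup_{\|f\|_{\cH(K^\circ)}\leq1}\E\|\hat f-f\|^2,
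\]
where the infimum is over all estimators based on a sample on $E$. Our main result is the following.

\begin{theorem}\label{minimax}
For a graph $E$ and $\circ\in\{0,S,A\}$, let
\[
\rho^\circ=\inf_{r>0}\Big\{r+\sum_{(i,j):\ \Lambda_{ij}>r}\frac{\sigma^2}{n^\circ_{ij}}\Big\}.
\]
Then $R^\circ\geq c\rho^\circ$. If $\rho^\circ<\sigma^2$, then also $R^\circ\leq C\rho^\circ$, and this bound is attained by an estimator that is linear in the labels.
\end{theorem}
\noindent The proof is in Section~\ref{minimaxproof}.

If $\rho^\circ\geq\sigma^2$, the zero estimator gives $R^\circ\leq\Lambda_{11}\leq(\Lambda_{11}/\sigma^2)\rho^\circ$. Thus, for a fixed kernel and noise level,
\[
R^\circ\asymp\rho^\circ\quad\text{uniformly over all graphs.}
\]
The classical trade-off for independent examples has the same form, with $n$ in place of every $n^\circ_{ij}$.

The upper bound rests on an inequality that holds for each target separately.

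\begin{proposition}\label{oracle}
Let $0<\theta\leq1/2$, let $\ell$ be the least integer with $2^\ell\geq64M^2/\theta$, and put $h_k=\ell+3k$. Let $\Omega\subset\mathbb{N}^2$ be a finite lower set with
\[
V:=\sum_{(i,j)\in\Omega}\frac1{n^\circ_{ij}}\leq1 .
\]
There is a linear estimator such that, for every square integrable $f=\sum f_{ij}\phi_{ij}$ of type $\circ$,
\[
\E\|\hat f-f\|^2\leq\sigma^2V+\sum_{k\geq1}\theta^{k-1}\sum_{(i,j):\ 2^{h_k+1}(i,j)\notin\Omega}f_{ij}^2 .
\]
\end{proposition}
\noindent The proof is in Section~\ref{oracleproof}.

The estimator repeatedly estimates the coefficients of its own residual from fresh data. That scheme is due to \citet{wasilkowski} and \citet{krieg}, who use it with independent points. On a graph, different coefficients need different weightings of the edges, and the objects must be split in a way that suits all these weightings at once.

\subsection{Learning Curves of Kernel Ridge Regression}

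We next compare $K$ with $K^S$ and $K^A$ on the same targets. Let
\[
f^0=\sum_{i,j}\sqrt{\Lambda_{ij}}\,\xi_{ij}\phi_{ij},
\]
where the $\xi_{ij}$ are standard Gaussians, independent of each other, the objects and the noise. Let $f^S$ and $f^A$ be the symmetric and anti-symmetric parts of $f^0$. Then $f^\circ$ is a Gaussian process with covariance $K^\circ$. For a kernel $K'$, the learning curve on these targets is
\[
L(K',f^\circ)=\inf_{\gamma>0}\E\|\hat f_{K',\gamma}-f^\circ\|^2 .
\]

\begin{theorem}\label{ridge}
For a graph $E$ and $\circ\in\{0,S,A\}$, let
\[
\eta^\circ=\sum_{i,j}\min\Big\{\Lambda_{ij},\frac{\sigma^2}{n^\circ_{ij}}\Big\}.
\]
Then
\begin{align}
c\,\eta^\circ&\leq L(K^\circ,f^\circ)\leq C\eta^\circ,\label{matched}\\
c\,\eta^0&\leq L(K,f^\circ)\leq C\eta^0.\label{unmatched}
\end{align}
The lower bounds always hold. The upper bounds hold, with $\gamma=\sigma^2$, when $\eta^\circ\leq\sigma^2$ and $\eta^0\leq\sigma^2$ respectively.
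\end{theorem}
\noindent The proof is in Section~\ref{ridgeproof}.

Both learning curves are always at most $\sum\Lambda_{ij}$. So the provisos can again be dropped for a fixed kernel and noise level.

If every $n_{ij}$ is replaced by $n$, then $\eta^0$ is within a factor of two of $\sigma^2/n$ times the effective dimension $\sum\Lambda_{ij}/(\Lambda_{ij}+\sigma^2/n)$. The theorem therefore extends the effective dimension to networked data. It also shows that symmetrization has a second effect, besides the removal of eigenfunctions studied by \citet{pahikkala15}. It allows a poorly observed eigenfunction to borrow the sample size of its transpose.

\subsection{The Value of Symmetry}

We always have $\rho^S=\rho^A\leq\rho^0$. If $E=E^T$, then $n^S_{ij}=2n_{ij}$ and hence $\rho^S\geq\rho^0/2$. On other graphs the gain can be much larger. Its size is decided by how the diagonal of the array $\Lambda$ compares with its first column.

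\begin{theorem}\label{gain}
\begin{enumerate}
\item On every graph, $\rho^0\geq2\Lambda_{a1}$ implies $\rho^S\geq\Lambda_{aa}/(2\Delta)$.
\item On the bait--prey graph with $a$ baits, as the number of preys grows,
\[
\rho^0\to\Lambda_{a+1,1}\qquad\text{and}\qquad\rho^S\to\Lambda_{a+1,a+1}.
\]
\item The ratio $\rho^0/\rho^S$ is bounded over all graphs if and only if $\sup_a\Lambda_{a1}/\Lambda_{aa}<\infty$.
\item For a Kronecker kernel normalized by $\Lambda_{11}=1$, every graph satisfies
\[
\frac{(\rho^0)^2}{8\Delta^3}\leq\rho^S\leq\rho^0,
\]
and the limits in part 2 satisfy $\rho^S=(\rho^0)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Lambda_{ij}>\Lambda_{a1}$, then $i,j<a$. Taking $r=\Lambda_{a1}$ therefore gives $\rho^0\leq\Lambda_{a1}+\sigma^2a^2/n_{aa}$, and the hypothesis of part 1 yields $\sigma^2a^2/n_{aa}\geq\Lambda_{a1}\geq\Lambda_{aa}$. Now consider any $r$ in the definition of $\rho^S$. Either $r\geq\Lambda_{2a,2a}\geq\Lambda_{aa}/\Delta$, or the sum includes all $a<i,j\leq2a$ and is at least $\sigma^2a^2/(2n_{aa})$. This proves part 1.

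In part 2, (\ref{baitprey}) gives $n_{a+1,1}=0$ and $n^S_{a+1,a+1}=0$. The sums are therefore infinite when $r$ is below the claimed limits. When $r$ equals them, the sums have finitely many terms, with $i\leq a$ and $\min(i,j)\leq a$ respectively. All these terms tend to zero.

For the remaining parts, note that $0<\rho^0\leq\Lambda_{11}$. The least $a$ with $2\Lambda_{a1}\leq\rho^0$ thus satisfies $a\geq2$, and
\[
\Lambda_{a1}\geq\Lambda_{2a-2,2}\geq\Lambda_{a-1,1}/\Delta>\rho^0/(2\Delta).
\]
Part 1 gives $\rho^0/\rho^S\leq4\Delta^2\Lambda_{a1}/\Lambda_{aa}$. Together with part 2, this proves part 3. Part 4 follows from the same bounds and $\Lambda_{aa}=\Lambda_{a1}^2$.
\end{proof}

For the isotropic Mat\'ern kernel, symmetry is thus worth only a constant on every graph. For Kronecker kernels it can square the minimax risk. The same happens to kernel ridge regression: if $\sum\lambda_i=1$, then in the limit of part 2,
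\[
\eta^0\to\sum_{i>a}\lambda_i,\qquad\eta^S=\eta^A\to\Big(\sum_{i>a}\lambda_i\Big)^2 .
\]
The mechanism in this example is that of blending interpolation \citep{gordon}. The labels determine $f$ on the lines $v=v_s$ through the baits, and symmetry supplies the crossing lines $v'=v_s$. Interpolation from both families leaves the product of two one-dimensional remainders.

The formulas also give explicit rates at finite sample sizes.

\begin{corollary}\label{examples}
Fix $\sigma$ and a regular Kronecker kernel with $\lambda_i\asymp i^{-\beta}$, $\beta>1$. For $n\geq3$, put $\omega_n=(\log n/n)^{\beta/(\beta+1)}$.
\begin{enumerate}
\item If all in-degrees and out-degrees are at most $n^{\beta/(\beta+1)}$, then $R^0\asymp R^S\asymp R^A\asymp\omega_n$.
\item With $a$ baits and $b\geq a$ preys,
\[
R^0\asymp a^{-\beta}+\omega_n,\qquad R^S\asymp R^A\asymp a^{-2\beta}+\omega_n .
\]
\item Fix $\alpha>1$, and let $E$ consist of disjoint stars directed away from their centres, the $s$th having $\lfloor n_0s^{-\alpha}\rfloor$ edges. As $n_0\to\infty$,
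\[
R^0\asymp n^{-\beta/(\beta+\alpha)},\qquad R^S\asymp R^A\asymp n^{-\beta/(\beta+(\alpha+1)/2)} .
\]
\end{enumerate}
\end{corollary}
\noindent The proof is in Section~\ref{examplesproof}.

The rate $\omega_n$ is the known one for $n$ independent pairs \citep{lin}. Part 1 covers the complete graph, so its $m(m-1)$ dependent pairs are as informative as that many independent ones, although its fractional matching number is $m/2$. Part 2 shows that symmetry reduces the number of baits needed for this rate to its square root. It also shows that no single sample size can describe a graph for all kernels. Without symmetry, $a$ baits with many preys are worth about $a^{\beta+1}$ independent pairs, a number that depends on $\beta$.

\begin{remark}
The second condition of Definition~\ref{regular} excludes exponentially decaying spectra. Noise shared by all labels of an object is also outside our model, and it leads to different rates \citep{graham}. Finally, Theorem~\ref{ridge} concerns the average case. We have not shown that kernel ridge regression attains the worst-case rate of Theorem~\ref{minimax} on every graph.
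\end{remark}

\section{Proofs}

\subsection{Proof of Proposition~\ref{oracle}}\label{oracleproof}

We begin with a geometric lemma, which is what avoids logarithmic losses. A \emph{corner} of a finite lower set is a maximal element in the coordinatewise order. Two distinct corners differ in both coordinates.

\begin{lemma}\label{corners}
Let $Q\subset\{0,1,\ldots\}^2$ be a finite lower set. Each $(p,q)\in Q$ can be assigned a corner $(\hat p,\hat q)\geq(p,q)$ so that
\[
\sum_{p:\,(p,q)\in Q}2^{p-\hat p}\leq6\ \text{ for every }q,\qquad
\sum_{q:\,(p,q)\in Q}2^{q-\hat q}\leq6\ \text{ for every }p.
\]
\end{lemma}
\begin{proof}
Let $t\geq0$ be maximal with $(p+t,q+t)\in Q$. From this point, increase the second coordinate as far as possible within $Q$, and then the first. The result is a corner, which we take as $(\hat p,\hat q)$.

For fixed $p$ and $t$, the value $\hat q$ does not depend on $q$, and $q+t\leq\hat q$. These terms contribute at most $2\cdot2^{-t}$ to the second sum.

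Now fix $q$ and $t$. Since $(p+t+1,q+t+1)\notin Q$, at most one $p$ has $(p+t,q+t+1)\in Q$, and it contributes at most $2^{-t}$ to the first sum. All other $p$ have $\hat q=q+t$. They share the same $\hat p\geq p+t$ and contribute at most $2\cdot2^{-t}$. Summing over $t$ proves both bounds.
\end{proof}

\paragraph{Cells and weights.}
Let $D_p=\{i:2^p\leq i<2^{p+1}\}$, and define the lower sets
\[
Q=\{(p,q):D_p\times D_q\subset\Omega\},\qquad Q_k=\{(p,q):p,q\geq0,\ (p+h_k,q+h_k)\in Q\}.
\]
The sets $Q_k$ decrease and are eventually empty. For a corner $z=(\hat p,\hat q)$ of $Q$, put $N_z=n^\circ_{2^{\hat p},2^{\hat q}}$. Monotonicity of the sample sizes gives
\begin{equation}\label{cornersum}
\sum_z2^{\hat p+\hat q}/N_z\leq V .
\end{equation}

If $\circ\neq0$, giving each reversed edge the label $\pm y_e$ produces a sample from $f$ on $E^T$. For each corner we may therefore use whichever of $E$ and $E^T$ has the larger sample size at $(2^{\hat p},2^{\hat q})$. If $\circ=0$, we use $E$. In all cases Lemma~\ref{flow} gives weights $w=w^z$ with sum one on the chosen graph, such that
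\begin{equation}\label{weights}
w_e\leq2/N_z,\qquad w_s^+\leq2^{-\hat p},\qquad w_s^-\leq2^{-\hat q}.
\end{equation}

\paragraph{Splitting the objects.}
Give each vertex independently the colour $k\geq1$ with probability $2^{-k}$. Let $W_{k,z}$ be the $w^z$-weight of the edges with both ends of colour $k$. Its mean is $4^{-k}$. Disjoint edges contribute independently, so
\[
\operatorname{Var}W_{k,z}\leq4^{-k}\sum_s(w_s^++w_s^-)^2\leq2\cdot4^{-k}(2^{-\hat p}+2^{-\hat q}).
\]
By Chebyshev's inequality, $W_{k,z}<4^{-k}/2$ has probability at most $8\cdot4^k(2^{-\hat p}+2^{-\hat q})$. Since corners differ in both coordinates, the sum of these probabilities over all $k$ and all corners with $\hat p,\hat q\geq h_k$ is at most
\[
\sum_{k\geq1}32\cdot4^k2^{-h_k}=32\cdot2^{-\ell}<1 .
\]
Fix a colouring for which none of these events occurs. For such $k$ and $z$, let $u^{k,z}$ be $w^z$ restricted to the edges within colour $k$ and normalized to sum one. Then
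\begin{equation}\label{restricted}
u^{k,z}_e\leq2\cdot4^k\,w^z_e .
\end{equation}

\paragraph{The estimator.}
Put $\hat f_k=0$ when $Q_k$ is empty, and proceed by decreasing $k$. For $(p,q)\in Q_k$, let $z=(\hat p,\hat q)$ be the corner that Lemma~\ref{corners} assigns to $(p+h_k,q+h_k)$. For $(i,j)\in D_p\times D_q$, put
\[
\hat g_{ij}=\sum_eu_e^{k,z}\big(y_e-\hat f_{k+1}(x_e)\big)\phi_{ij}(x_e).
\]
Let $\hat f_k=\hat f_{k+1}+\sum\hat g_{ij}\phi_{ij}$, with the sum over all cells of $Q_k$, and let $\hat f=\hat f_1$.

The residual $g=f-\hat f_{k+1}$ depends only on the objects of colours above $k$ and the labels among them. We condition on these. Then $g$ is fixed, and $\hat g_{ij}$ is unbiased for $g_{ij}=\langle g,\phi_{ij}\rangle$.

\paragraph{The variance of one cell.}
Write $u=u^{k,z}$, and apply Theorem~\ref{hoeffding} to $F=(g\phi_{ij})_{(i,j)\in D_p\times D_q}$. We obtain
\[
\sum_eu_eF(x_e)-F_0=\sum_s\big(u_s^+F_1(v_s)+u_s^-F_2(v_s)\big)+\sum_eu_eF_{12}(x_e).
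\]
The two sums are orthogonal. So are the terms belonging to distinct vertices, and those belonging to distinct unordered pairs. Each unordered pair carries at most two edges. Adding the noise, the total variance of the cell is at most
\begin{equation}\label{cellvariance}
2\sum_s(u_s^+)^2\,\E|F_1|^2+2\sum_s(u_s^-)^2\,\E|F_2|^2+\sum_eu_e^2\big(2\E|F|^2+\sigma^22^{p+q}\big).
\end{equation}

Let $g_{\cdot q}$ be the projection of $g$, in its second variable, onto the span of $\{\phi_j:j\in D_q\}$. Define $g_{p\cdot}$ in the same way for the first variable. The third condition of Definition~\ref{regular} gives
\[
\E|F_1|^2\leq\int\sum_{i\in D_p}\phi_i(v)^2\sum_{j\in D_q}\Big(\int g(v,v')\phi_j(v')\,d\nu(v')\Big)^2d\nu(v)\leq2M2^p\|g_{\cdot q}\|^2 .
\]
Likewise $\E|F_2|^2\leq2M2^q\|g_{p\cdot}\|^2$ and $\E|F|^2\leq4M^22^{p+q}\|g\|^2$. The sum of squares of a probability vector is at most its largest entry. By (\ref{weights}) and (\ref{restricted}), the quantity (\ref{cellvariance}) is therefore at most
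\[
2\cdot4^k\Big[4M2^{p-\hat p}\|g_{\cdot q}\|^2+4M2^{q-\hat q}\|g_{p\cdot}\|^2+\big(8M^2\|g\|^2+\sigma^2\big)\frac{2\cdot2^{p+q}}{N_z}\Big].
\]

\paragraph{Summing over the cells.}
Because of the shift by $h_k$, Lemma~\ref{corners} bounds the sums $\sum_p2^{p-\hat p}$ and $\sum_q2^{q-\hat q}$ over $Q_k$ by $6\cdot2^{-h_k}$. Both $\sum_q\|g_{\cdot q}\|^2$ and $\sum_p\|g_{p\cdot}\|^2$ are at most $\|g\|^2$. The cells assigned to a given corner satisfy $\sum2^{p+q}\leq4\cdot4^{-h_k}2^{\hat p+\hat q}$. With (\ref{cornersum}), the variance of all cells together is at most
\[
2\cdot4^k\Big[48M2^{-h_k}\|g\|^2+8\cdot4^{-h_k}\big(8M^2\|g\|^2+\sigma^2\big)V\Big].
\]
We have $2\cdot4^k2^{-h_k}\leq2^{-\ell}$, $8\cdot2^{-h_k}\leq1$ and $V\leq1$. The last expression is thus at most
\[
56M^22^{-\ell}\big(\|g\|^2+\sigma^2V\big)\leq\theta\big(\|g\|^2+\sigma^2V\big).
\]

Let $P_k$ be the orthogonal projection onto the span of the $\phi_{ij}$ in the cells of $Q_k$. Since $\hat f_{k+1}$ lies in this span,
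\[
\E\|\hat f_k-f\|^2\leq\|f-P_kf\|^2+\theta\,\E\|\hat f_{k+1}-f\|^2+\theta\sigma^2V .
\]
This also holds when $Q_k$ is empty. Iterating, and using $\theta\leq1/2$, we get
\[
\E\|\hat f-f\|^2\leq\sigma^2V+\sum_{k\geq1}\theta^{k-1}\|f-P_kf\|^2 .
\]
Finally, if $(i,j)\in D_p\times D_q$ and $2^{h_k+1}(i,j)\in\Omega$, then $D_{p+h_k}\times D_{q+h_k}\subset\Omega$, so that $(p,q)\in Q_k$. This bounds $\|f-P_kf\|^2$ by the sum in the proposition.\qed

\subsection{Proof of Theorem~\ref{minimax}}\label{minimaxproof}

\paragraph{Upper bound.}
We use Proposition~\ref{oracle} with $\theta=\Delta^{-3}/2$, for which
\begin{equation}\label{czero}
C_0:=\sum_{k\geq1}\theta^{k-1}\Delta^{h_k+1}=2\Delta^{\ell+4}.
\end{equation}
Since $\rho^\circ<\sigma^2$, there is an $r$ such that the finite lower set $\Omega=\{(i,j):\Lambda_{ij}>r\}$ satisfies $r+\sigma^2V\leq\min(2\rho^\circ,\sigma^2)$. In particular, $V\leq1$. If $2^{h_k+1}(i,j)\notin\Omega$, then $\Lambda_{ij}\leq\Delta^{h_k+1}r$. On the unit ball, the risk is therefore at most $\sigma^2V+C_0r\leq2C_0\rho^\circ$.

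\paragraph{Poorly observed subspaces.}
In the rest of this section and in the next, $a$ and $b$ range over $\{1,2,4,\ldots\}$. Define the blocks
\[
B_{ab}=\{(i,j):\ 8a\leq i<12a,\ 12b\leq j<16b\}.
\]
Each has $16ab$ elements, on which $\Delta^{-4}\Lambda_{ab}\leq\Lambda_{ij}\leq\Lambda_{ab}$. The blocks are disjoint from each other and from all their transposes. For $(i,j)$ in the blocks, the functions
\[
\psi_{ij}=\phi_{ij}\quad(\circ=0),\qquad\psi_{ij}=(\phi_{ij}\pm\phi_{ji})/\sqrt2\quad(\circ=S,A)
\]
are therefore orthonormal and of type $\circ$. They are also orthogonal in $\cH(K^\circ)$, with squared norms $1/\Lambda_{ij}$.

Choose sets $I,J$ that attain the minimum defining the sample size of $E$ at $(a,b)$, and sets $I',J'$ that do the same for $E^T$. The surviving edges form sets $E_{ab}\subset E$ and $E'_{ab}\subset E^T$, of sizes $n_{ab}$ and $n_{ba}$. These sets do not depend on the objects.

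Given the objects, let $X$ consist of the functions in the span of $\{\phi_i:8a\leq i<12a\}$ that vanish at $v_s$ for all $s\in I\cup I'$. Let $Y$ be the corresponding space for $12b\leq j<16b$ and $J\cup J'$. Then $\dim X\geq2a$ and $\dim Y\geq2b$. Hence $U_{ab}=X\otimes Y$ has dimension at least $4ab$, and its functions vanish at $x_e$ for all $e\in E\setminus E_{ab}$ and all $e\in E^T\setminus E'_{ab}$. Put
\[
Z^0_{ab}=\sum_{e\in E_{ab}}\sum_{(i,j)\in B_{ab}}\phi_{ij}(x_e)^2,
\]
and define $Z^S_{ab}=Z^A_{ab}$ by adding the same sum over $E'_{ab}$. Then $\E Z^\circ_{ab}=16ab\,n^\circ_{ab}$.

\begin{lemma}\label{bayes}
Let $f=\sum\vartheta_{ij}\psi_{ij}$, with the sum over finitely many blocks. Suppose that $\vartheta$ has a prior as in Theorem~\ref{vantrees}, with $J_{ij}\leq\pi^2/\tau_{ab}$ on $B_{ab}$. Then every estimator satisfies
\[
\E\|\hat f-f\|^2\geq\frac14\sum_{a,b}ab\,\min\Big\{\tau_{ab},\frac{\sigma^2}{n^\circ_{ab}}\Big\},
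\]
with the sum over the same blocks.
\end{lemma}
\begin{proof}
Condition on the objects. In each block choose $4ab$ orthonormal coefficient vectors $z$ with $\sum z_{ij}\phi_{ij}\in U_{ab}$. Let $\Phi$ be the matrix with entries $\psi_{ij}(x_e)$, $e\in E$. The vanishing property of $U_{ab}$ and Bessel's inequality give $\sum_z|\Phi z|^2\leq Z^\circ_{ab}$. For $\circ\neq0$, this step also uses $(x\pm x')^2/2\leq x^2+x'^2$.

By Theorem~\ref{vantrees} and the convexity of $x\mapsto1/x$, the error in these $4ab$ directions is at least
\[
4ab\Big(\frac{\pi^2}{\tau_{ab}}+\frac{Z^\circ_{ab}}{4ab\,\sigma^2}\Big)^{-1}.
\]
By Jensen's inequality, its mean over the objects is at least $4ab\,(\pi^2/\tau_{ab}+4n^\circ_{ab}/\sigma^2)^{-1}$. Sum over the blocks, and use $\pi^2+4<16$.
\end{proof}

\paragraph{Lower bound.}
Rounding $i$ and $j$ up to powers of two sends at most $ab$ pairs $(i,j)$ to $(a,b)$, and each of them satisfies
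\begin{equation}\label{rounding}
\Lambda_{ab}\geq\Lambda_{ij}/\Delta,\qquad n^\circ_{ab}\leq n^\circ_{ij}.
\end{equation}
Take $r=\rho^\circ/2$. The definition of $\rho^\circ$ gives $\sum_{\Lambda_{ij}>r}\sigma^2/n^\circ_{ij}\geq r$, and therefore
\[
\sum_{(a,b):\ \Lambda_{ab}>r/\Delta}ab\,\sigma^2/n^\circ_{ab}\geq r .
\]
For these finitely many $(a,b)$ we can thus choose $0\leq\tau_{ab}\leq\sigma^2/n^\circ_{ab}$ with $\sum ab\,\tau_{ab}=r/(16\Delta^5)$. On each block with $\tau_{ab}>0$, give the coefficients the squared cosine density on $[-\sqrt{\tau_{ab}},\sqrt{\tau_{ab}}]$. Every function drawn from this prior satisfies
\[
\|f\|_{\cH(K^\circ)}^2\leq\sum_{a,b}16ab\,\tau_{ab}\,\frac{\Delta^4}{\Lambda_{ab}}\leq1 .
\]
Lemma~\ref{bayes} now gives $R^\circ\geq r/(64\Delta^5)=\rho^\circ/(128\Delta^5)$.\qed

\subsection{Proof of Theorem~\ref{ridge}}\label{ridgeproof}

\paragraph{Upper bounds.}
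The set $\Omega=\{(i,j):\Lambda_{ij}n^\circ_{ij}\geq\sigma^2\}$ is a finite lower set, and
\[
\eta^\circ=\sigma^2V+\sum_{(i,j)\notin\Omega}\Lambda_{ij}.
\]
Thus $\eta^\circ\leq\sigma^2$ implies $V\leq1$. The coefficients of $f^\circ$ have variances at most $\Lambda_{ij}$. Since $(i,j)\mapsto2^{h_k+1}(i,j)$ is injective,
\[
\sum_{(i,j):\ 2^{h_k+1}(i,j)\notin\Omega}\Lambda_{ij}\leq\Delta^{h_k+1}\sum_{(i,j)\notin\Omega}\Lambda_{ij}.
\]
Applying Proposition~\ref{oracle} conditionally on $f^\circ$ and using (\ref{czero}), we obtain an estimator with average risk at most $C_0\eta^\circ$. The estimator $\hat f_{K^\circ,\sigma^2}$ is the posterior mean, so its average risk is no larger. This proves the upper bound in (\ref{matched}).

The processes $f^S$ and $f^A$ are independent and centred, their sum is $f^0$, and ridge regression is linear in the labels. Hence the risk of $\hat f_{K,\sigma^2}$ on either part is at most its risk on $f^0$. This proves the upper bound in (\ref{unmatched}).

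\paragraph{Lower bound in (\ref{matched}).}
The coefficients of $f^\circ$ along the $\psi_{ij}$ are Gaussians with variances $\Lambda_{ij}$. They are independent of each other and of the rest of $f^\circ$. Keep finitely many blocks and reveal the rest of $f^\circ$ to the estimator, which cannot increase the optimal risk. Apply Lemma~\ref{bayes} with $\tau_{ab}=\Delta^{-4}\Lambda_{ab}$, and let the set of blocks grow. By (\ref{rounding}),
\begin{equation}\label{dyadiceta}
\sum_{a,b}ab\,\min\{\Lambda_{ab},\sigma^2/n^\circ_{ab}\}\geq\eta^\circ/\Delta .
\end{equation}
Every estimator therefore has average risk at least $\eta^\circ/(4\Delta^5)$.

\paragraph{Lower bound in (\ref{unmatched}).}
Only the cases $\circ=S,A$ remain. Condition on the objects, and use coordinates in $\ell^2(\mathbb{N}^2)$ with respect to the orthonormal basis $\sqrt{\Lambda_{ij}}\phi_{ij}$ of $\cH(K)$. Let $\Psi$ be evaluation at the labelled pairs, and put
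\[
G=\Psi^*(\Psi\Psi^*+\gamma I)^{-1},\qquad H=G\Psi .
\]
Then $0\leq H\leq I$. Let $\Pi$ be the orthogonal projection onto the symmetric or anti-symmetric arrays, according to $\circ$. The error $\hat f_{K,\gamma}-f^\circ$ has coordinates $\delta=(H-I)\Pi\xi+G\varepsilon$, and its squared $L^2$ norm is $\sum\Lambda_{ij}\delta_{ij}^2$.

Let $z$ be a unit vector supported on a block. Averaging over $\xi$ and $\varepsilon$ gives
\[
\E\langle z,\delta\rangle^2=|\Pi(I-H)z|^2+\sigma^2|G^*z|^2 .
\]
The block is disjoint from its transpose, so $|\Pi z|^2=1/2$. If $|Hz|^2\leq1/8$, the first term is at least $(1/\sqrt2-1/\sqrt8)^2=1/8$. Otherwise
\[
1/8<|Hz|^2\leq\langle z,Hz\rangle\leq|G^*z|\,|\Psi z|,
\]
and the second term is at least $\sigma^2/(64|\Psi z|^2)$. In both cases,
\[
\E\langle z,\delta\rangle^2\geq\big(8+64|\Psi z|^2/\sigma^2\big)^{-1}.
\]

In each block choose $4ab$ orthonormal vectors $z$ that represent functions in $U_{ab}$. Bessel's inequality gives $\sum_z|\Psi z|^2\leq\Lambda_{ab}Z^0_{ab}$. Using convexity and averaging over the objects, as in Lemma~\ref{bayes}, we find
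\begin{align*}
\E\|\hat f_{K,\gamma}-f^\circ\|^2&\geq\sum_{a,b}\frac{\Lambda_{ab}}{\Delta^4}\cdot\frac{4ab}{8+256\Lambda_{ab}n_{ab}/\sigma^2}\\
&\geq\frac1{66\Delta^4}\sum_{a,b}ab\,\min\Big\{\Lambda_{ab},\frac{\sigma^2}{n_{ab}}\Big\}.
\end{align*}
By (\ref{dyadiceta}), this is at least $\eta^0/(66\Delta^5)$ for every $\gamma>0$.\qed

\subsection{Proof of Corollary~\ref{examples}}\label{examplesproof}

Changing the eigenvalues by bounded factors changes $\rho^\circ$ by a bounded factor. Theorem~\ref{minimax} therefore gives
\begin{equation}\label{hyperbolic}
R^\circ\asymp\inf_{D>0}\Big\{D^{-\beta}+\sum_{ij<D}\frac1{n^\circ_{ij}}\Big\}.
\end{equation}
For $D\geq2$, the number of terms is of order $D\log D$. Since $n^\circ_{ij}\leq2n$, every graph has $R^\circ\gtrsim\omega_n$. Put $D_n=(n/\log n)^{1/(\beta+1)}$, so that $D_n^{-\beta}=\omega_n$ and $D_n\leq n^{1/(\beta+1)}\leq\sqrt n$.

\paragraph{Part 1.}
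Take $D=D_n/2$. For $ij<D$ we have $i+j-2<D$, and hence
\[
n_{ij}\geq n-(i+j-2)\,n^{\beta/(\beta+1)}\geq n/2 .
\]
Thus (\ref{hyperbolic}) is $O(\omega_n)$.

\paragraph{Part 2.}
The additional lower bounds follow from $n_{a+1,1}=0$ and $n^S_{a+1,a+1}=0$. For the upper bound on $R^0$, take $D=\min(a,D_n)/2$. Then (\ref{baitprey}) gives $n_{ij}\geq n/4$ whenever $ij<D$. For $R^S$ and $R^A$, take $D=\min(a^2,D_n)/4$. Then $ij<D$ implies $\min(i,j)<a/2$ and $\max(i,j)<\sqrt n/4\leq b/4$, so that $n^S_{ij}\geq n/4$.

\paragraph{Part 3.}
Here $n\asymp n_0$, and
\[
n_{ij}=\Big(\sum_{s\geq i}\lfloor n_0s^{-\alpha}\rfloor-j+1\Big)_+ .
\]
Thus $n_{ij}\lesssim n\,i^{1-\alpha}$ for all $i,j$. Keeping only the terms $i\leq s<2i$ gives the reverse inequality whenever $i^\alpha+j\,i^{\alpha-1}\leq c'n$, for a small constant $c'$ depending on $\alpha$. Moreover, for $D\geq2$,
\[
\sum_{ij<D}i^{\alpha-1}\asymp D^\alpha,\qquad\sum_{ij<D}\min(i,j)^{\alpha-1}\asymp D^{(\alpha+1)/2}.
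\]
Substitution in (\ref{hyperbolic}) proves the lower bounds.

For the upper bound on $R^0$, take $D=n^{1/(\beta+\alpha)}$. Every pair with $ij<D$ then satisfies $i^\alpha+j\,i^{\alpha-1}\leq2D^\alpha=o(n)$. For $R^S$ and $R^A$, take $D=n^{1/(\beta+(\alpha+1)/2)}$. It suffices to consider $i\leq j$, and then $ij<D$ implies $i^\alpha+j\,i^{\alpha-1}\leq2D^{(\alpha+1)/2}=o(n)$. In both cases the reverse inequality applies, and (\ref{hyperbolic}) is $O(D^{-\beta})$.\qed

\begin{thebibliography}{99}

\bibitem[Ben-Hur and Noble(2005)]{benhur}
A.~Ben-Hur and W.~S. Noble. Kernel methods for predicting protein--protein interactions. \emph{Bioinformatics}, 21(Suppl.~1):i38--i46, 2005.

\bibitem[Pahikkala et~al.(2010)]{pahikkala10}
T.~Pahikkala, W.~Waegeman, E.~Tsivtsivadze, T.~Salakoski, and B.~De~Baets. Learning intransitive reciprocal relations with kernel methods. \emph{European Journal of Operational Research}, 206:676--685, 2010.

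\bibitem[Waegeman et~al.(2012)]{waegeman}
W.~Waegeman, T.~Pahikkala, A.~Airola, T.~Salakoski, M.~Stock, and B.~De~Baets. A kernel-based framework for learning graded relations from data. \emph{IEEE Transactions on Fuzzy Systems}, 20:1090--1101, 2012.

\bibitem[Brunner et~al.(2012)]{brunner}
C.~Brunner, A.~Fischer, K.~Luig, and T.~Thies. Pairwise support vector machines and their application to large scale problems. \emph{Journal of Machine Learning Research}, 13:2279--2292, 2012.

\bibitem[Stock et~al.(2018)]{stock}
M.~Stock, T.~Pahikkala, A.~Airola, B.~De~Baets, and W.~Waegeman. A comparative study of pairwise learning methods based on kernel ridge regression. \emph{Neural Computation}, 30:2245--2283, 2018.

\bibitem[Zhang(2005)]{zhang}
T.~Zhang. Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Computation}, 17:2077--2098, 2005.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto}
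A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7:331--368, 2007.

\bibitem[Pahikkala et~al.(2015)]{pahikkala15}
T.~Pahikkala, M.~Viljanen, A.~Airola, and W.~Waegeman. Spectral analysis of symmetric and anti-symmetric pairwise kernels. arXiv preprint, 2015.

\bibitem[Elesedy(2021)]{elesedy}
B.~Elesedy. Provably strict generalisation benefit for invariance in kernel methods. arXiv:2106.02346, 2021.

\bibitem[Mei et~al.(2021)]{mei}
S.~Mei, T.~Misiakiewicz, and A.~Montanari. Learning with invariances in random features and kernel models. arXiv:2102.13219, 2021.

\bibitem[Bietti et~al.(2021)]{bietti}
A.~Bietti, L.~Venturi, and J.~Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148, 2021.

\bibitem[Tahmasebi and Jegelka(2023)]{tahmasebi}
B.~Tahmasebi and S.~Jegelka. The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269, 2023.

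\bibitem[Janson(2004)]{janson}
S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24:234--248, 2004.

\bibitem[Usunier et~al.(2006)]{usunier}
N.~Usunier, M.-R. Amini, and P.~Gallinari. Generalization error bounds for classifiers trained with interdependent data. In \emph{Advances in Neural Information Processing Systems 18}, 2006.

\bibitem[Wang et~al.(2017)]{wang}
Y.~Wang, Z.-C. Guo, and J.~Ramon. Learning from networked examples. In \emph{Algorithmic Learning Theory}, 2017. arXiv:1405.2600.

\bibitem[Graham et~al.(2021)]{graham}
B.~S. Graham, F.~Niu, and J.~L. Powell. Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444, 2021.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

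\bibitem[Gill and Levit(1995)]{gill}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Wasilkowski and Wo\'zniakowski(2007)]{wasilkowski}
G.~W. Wasilkowski and H.~Wo\'zniakowski. The power of standard information for multivariate approximation in the randomized setting. \emph{Mathematics of Computation}, 76:965--988, 2007.

\bibitem[Krieg(2019)]{krieg}
D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constructive Approximation}, 49:385--403, 2019.

\bibitem[Gordon(1971)]{gordon}
W.~J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM Journal on Numerical Analysis}, 8:158--177, 1971.

\bibitem[Lin(2000)]{lin}
Y.~Lin. Tensor product space ANOVA models. \emph{Annals of Statistics}, 28:734--755, 2000.

\end{thebibliography}

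\end{document}
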